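\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\newtheorem{teo}{Theorem}[section]
\newtheorem{defin}[teo]{Definition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{rem}[teo]{Remark}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{example}{Example}
\def\R{{\mathbb R}}
\def\KL{\mathcal{KL}}
\def\Cone{\mathcal{C}}
\def\I{\mathcal{I}}
\def\E{\mathcal{E}}
\def\eps{\varepsilon}
\def\mer{\hfill$\circ$}

\title{Linearization of impulsive systems without dwell time:\\
an exact condition on time-invariant jump maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the linearization of an impulsive system decays exponentially with elapsed time, and the impulses have an average dwell time, then the system is locally exponentially stable. This paper determines the time-invariant jump maps, differentiable at the origin, for which the dwell-time assumption can be dropped for all time-varying flow maps that are uniformly differentiable at the origin and have bounded linear part. It can always be dropped unless the jump matrix has bounded powers and spectral radius one. In that critical case, it can be dropped if and only if, in suitable Lipschitz coordinates and along the neutral directions, the jump map is its linear part followed by a radial contraction, up to an error that is negligible relative to the contraction. As consequences: (a) a critical volume-preserving $C^1$ jump map must be exactly linearizable; (b) for the jump map $e^{2\pi i\alpha}z+z^2$ with $\alpha$ irrational, the condition is that $\alpha$ be a Brjuno number; (c) for switched systems with a strongly connected transition graph and $C^1$ resets tangent to the identity, the condition reduces to one test per simple cycle.
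\end{abstract}

\section{Introduction}

The state of an impulsive system follows a differential equation, given by the flow map, and is reset at prescribed instants by the jump map \cite{SP}. Two notions of asymptotic stability are in use for these systems. The weak notion, which is the usual one, asks for decay as time elapses. The strong notion also asks for decay as impulses accumulate. The two agree under an average dwell time. When impulses may be arbitrarily frequent, weak stability can be destroyed by arbitrarily small inputs \cite{HM}. Recent stability criteria for linear impulsive systems, including some for arbitrary impulse times, can be found in \cite{BFP}.

To use a linear criterion on a nonlinear system, one needs a theorem on stability by first-order approximation. The classical one \cite[Theorem~37]{SP} requires a minimum dwell time. For hybrid systems, where jumps count as elapsed hybrid time, approximation theorems are given in \cite{GT}. Critical cases of stability for impulsive systems have been studied by means of Lyapunov functions \cite{DS}. The result closest to the present paper is due to Mancilla-Aguilar and Haimovich \cite[Corollary~3.6]{MH}. They prove that strong exponential stability of the linearization carries over to the system for any impulse times, and that weak exponential stability does so under an average dwell time. They also show \cite[Example~1]{MH} that, without a dwell time, weak stability need not survive a small linear perturbation of the jumps.

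In the weak setting, these theorems restrict the impulse times and allow any differentiable jump map. However, the jump map is often designed while the impulse times are not. This suggests the opposite question: \emph{for which jump maps is the first-order approximation valid for all impulse times?} Asymptotic stability of the jump map turns out to be neither necessary nor sufficient.

The main result is a complete answer for time-invariant jump maps that are differentiable at the origin, when the flow ranges over the time-varying maps that are uniformly differentiable at the origin and have bounded linear part. If the jump matrix has bounded powers and spectral radius one, then the approximation is valid exactly when the jump map admits what is called here a radial normal form. For every other jump matrix it is always valid. The normal form also gives a local input-to-state bound that is uniform in the impulse times. The harder part is necessity, where the change of coordinates must be constructed from a stability property alone. The characterization is extended to switched systems with a strongly connected transition graph whose reset matrices share a splitting into an orthogonal and a contracting block.

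\section{Preliminaries}

\subsection{Impulsive system and its linearization}

Consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
\dot x(t)&=f(t,x(t))+v(t), & t&\notin\sigma,\\
x(t)&=g(x(t^-))+w(t), & t&\in\sigma,
\end{align}
\end{subequations}
with $x(t)\in\R^n$. Here $\sigma=\{\tau_k\}$ belongs to the set $\Gamma$ of strictly increasing sequences of positive numbers that are either finite or unbounded. The inputs are a locally integrable function $v$ and a function $w$ on $\sigma$. Solutions are right-continuous, are absolutely continuous between impulses, and do not jump at the initial time. The Euclidean norm is $|\cdot|$ and the induced norm is $\|\cdot\|$.

Throughout, $g:\R^n\to\R^n$ satisfies $g(0)=0$ and is differentiable at $0$, with $R:=Dg(0)$. No other regularity is assumed unless stated.

\begin{defin}
A flow map $f(t,\xi)$ is \emph{admissible} if it is measurable in $t$, continuous in $\xi$, and there exists a bounded measurable $A:\R_{\ge0}\to\R^{n\times n}$ such that $\sup_{t\ge0}|f(t,\xi)-A(t)\xi|=o(|\xi|)$ as $\xi\to0$.
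\end{defin}

The linearization of (\ref{eq:sys}) is
\begin{align}\label{eq:lin}
\dot z(t)=A(t)z(t),\ t\notin\sigma,\qquad z(t)=Rz(t^-),\ t\in\sigma.
\end{align}
Its transition matrix is denoted by $\Phi(t,t_0)$, and $a>0$ denotes an upper bound for $\|A(\cdot)\|$.

\subsection{Stability}

The acronyms are those of \cite{MH}. The linearization is weakly zero-input globally uniformly exponentially stable (W-0-GUES) if, for some $K\ge1$ and $\lambda>0$,
\begin{align}\label{eq:weak}
\|\Phi(t,t_0)\|\le Ke^{-\lambda(t-t_0)}\qquad\forall\, t\ge t_0\ge0.
\end{align}
It is strongly so (S-0-GUES) if this holds with $t-t_0+n_{(t_0,t]}$ in place of $t-t_0$, where $n_{(t_0,t]}:=\#(\sigma\cap(t_0,t])$. System (\ref{eq:sys}) is weakly zero-input uniformly asymptotically stable (W-0-UAS) if there exist $r>0$ and $\beta\in\KL$ such that its zero-input solutions with $|x(t_0)|\le r$ satisfy $|x(t)|\le\beta(|x(t_0)|,t-t_0)$ for all $t\ge t_0\ge0$. It is W-0-UES if one may take $\beta(\rho,t)=\bar K\rho e^{-\bar\lambda t}$ with $\bar\lambda>0$. The sequence $\sigma$ has an average dwell time if $n_{(t_0,t]}\le N_0+(t-t_0)/\tau_D$ for some $N_0,\tau_D>0$ and all $t\ge t_0$.

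Corollary~3.6 of \cite{MH} gives two facts for admissible $f$. If (\ref{eq:lin}) is S-0-GUES, then (\ref{eq:sys}) is W-0-UES. The same conclusion holds if (\ref{eq:lin}) is W-0-GUES and $\sigma$ has an average dwell time. The object of this paper is the following property.

\begin{defin}
The jump map $g$ has the \emph{linearization property} if (\ref{eq:sys}) is W-0-UES for every admissible $f$ and every $\sigma\in\Gamma$ for which (\ref{eq:lin}) is W-0-GUES.
\end{defin}

Inputs will be measured by
\[
\|(v,w)\|_\sigma:=\sup_{t\ge0}\Big(\int_t^{t+1}|v(\tau)|\,d\tau+\sum_{\tau\in\sigma\cap(t,t+1]}|w(\tau)|\Big).
\]

\subsection{The radial normal form}

The matrix $R$ is called \emph{critical} if its spectral radius is one and $\sup_k\|R^k\|<\infty$. Its eigenvalues of modulus one are then semisimple. After a linear change of coordinates, which is always assumed to have been made, a critical matrix has the form
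\begin{align}\label{eq:block}
R=\mathrm{diag}(R^c,R^s),\qquad R^c\in\R^{d\times d}\text{ orthogonal},\quad d\ge1,\quad \|R^s\|\le q<1.
\end{align}
The block $R^s$ is absent if $d=n$. Let $E:=\R^d\times\{0\}$, let $P$ be the orthogonal projection onto $E$, and define $Q:=I-P$ and $\Cone:=\{\xi:|Q\xi|\le|P\xi|\}$. If $d=n$, then $P=I$ and $\Cone=\R^n$.

A map $h$ defined near $0$ is \emph{strictly tangent to $P$} if $h(0)=0$ and the Lipschitz constant of $h-P$ on the ball $|\xi|\le r$ tends to zero with $r$. Every $C^1$ map with $h(0)=0$ and $Dh(0)=P$ is of this kind.

\begin{defin}\label{def:nf}
Let $R$ be critical. The map $g$ admits a \emph{radial normal form} if there exist an $E$-valued map $h$, strictly tangent to $P$, and a function $s:\Cone\to\R_{\ge0}$ such that
\begin{align}\label{eq:nf}
h(g(\xi))=(1-s(\xi))\,Rh(\xi)+o\big(s(\xi)|\xi|\big)\qquad\text{as }\xi\to0\text{ in }\Cone.
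\end{align}
That is, for every $\eps>0$ the remainder has norm at most $\eps s(\xi)|\xi|$ for all sufficiently small $\xi\in\Cone$.
\end{defin}

\begin{rem}\label{rem:s}
The remainder must be small relative to the damping $s(\xi)$, and must vanish where $s$ does. For $d=n$ and $s\equiv0$, (\ref{eq:nf}) says that $h$ conjugates $g$ to $R$. Since $h(g(\xi))-Rh(\xi)=o(|\xi|)$ and $|P\xi|\ge|\xi|/\sqrt2$ on $\Cone$, (\ref{eq:nf}) forces $s(\xi)\to0$ as $\xi\to0$. We set $s(0)=0$.\mer
\end{rem}

\section{Main Results}

Section~\ref{sec:char} characterizes the linearization property. Section~\ref{sec:tests} shows by an example how the property is lost and then derives explicit tests for several classes of jump maps.

\subsection{Characterization of the Linearization Property}\label{sec:char}

\begin{teo}\label{thm:main}
Let $g(0)=0$ and let $g$ be differentiable at $0$, with $R=Dg(0)$.
\begin{enumerate}[a)]
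\item\label{it:a} If $R$ is not critical, then $g$ has the linearization property.
\item\label{it:b} If $R$ is critical, then the following are equivalent.
\begin{enumerate}[(i)]
\item $g$ has the linearization property.
\item System (\ref{eq:sys}) is W-0-UAS for every admissible linear flow map $A(t)\xi$ and every $\sigma\in\Gamma$ for which (\ref{eq:lin}) is W-0-GUES.
\item $g$ admits a radial normal form.
\end{enumerate}
\item\label{it:c} Let $R$ be critical, let $g$ admit a radial normal form, let $f$ be admissible, and let $K\ge1$ and $0<\bar\lambda<\lambda$. Then there exist $\bar K,\bar r>0$ such that, for every $\sigma\in\Gamma$ for which (\ref{eq:weak}) holds, the maximal solutions of (\ref{eq:sys}) with $|x(t_0)|+\|(v,w)\|_\sigma\le\bar r$ satisfy
\begin{align}\label{eq:iss}
|x(t)|\le\bar Ke^{-\bar\lambda(t-t_0)}|x(t_0)|+\bar K\|(v,w)\|_\sigma\qquad\forall\,t\ge t_0.
\end{align}
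\end{enumerate}
\end{teo}

The bound (\ref{eq:iss}) gives local integral input-to-state stability in the weak sense, as well as local input-to-state stability with respect to $v$.

The proof of Theorem~\ref{thm:main} rests on four lemmas, which are proved in Section~\ref{sec:proofs}. In all of them $R$ is critical. The first says that, under (\ref{eq:nf}), solutions follow a damped copy of the linear solution, however many impulses occur.

\begin{lema}\label{lem:window}
Let $g$ admit a radial normal form, let $f$ be admissible and let $T>0$. There exists $C\ge1$ such that for every $\delta>0$ there is $r>0$ with the following property. Let $\sigma\in\Gamma$ and let $x$ solve (\ref{eq:sys}) on $[t_0,t]$, with $t\le t_0+T$ and $\bar x:=\sup_{[t_0,t]}|x|\le r$. Then, for some $\theta\in[0,1]$,
\begin{align}\label{eq:window}
|x(t)-\theta\Phi(t,t_0)x(t_0)|\le\delta\bar x+CU,\qquad
U:=\int_{t_0}^t|v(\tau)|\,d\tau+\sum_{\tau\in\sigma\cap(t_0,t]}|w(\tau)|.
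\end{align}
\end{lema}

The other lemmas follow the state together with a direction $p$ along which it is measured. Let $S$ be the unit sphere of $E$. For $\kappa\ge2$ and $r>0$, define
\[
Z(\kappa,r):=\{(\xi,p)\in\R^n\times S:\ |\xi|<r,\ |\xi|<\kappa\,p^T\xi\}.
\]
An \emph{arc} is a Lipschitz curve $(\xi(\cdot),p(\cdot))$ in $Z(\kappa,r)$, defined on a compact interval. Its \emph{length} is $\int(|\dot\xi|/|\xi|+|\dot p|)$. A \emph{jump} is a transition from $(\xi,p)$ to $(g(\xi),Rp)$ with both points in $Z(\kappa,r)$. Its \emph{gain} is
\[
J(\xi,p):=\ln\frac{(Rp)^Tg(\xi)}{p^T\xi}.
\]
By (\ref{eq:block}), $(Rp)^TR\xi=p^T\xi$. Hence, for fixed $\kappa$, $J$ tends to zero uniformly on $Z(\kappa,r)$ as $r\to0$. A \emph{chain} is a finite concatenation of arcs and jumps, possibly reduced to a point. Its length $\ell$ is the total length of its arcs, and its gain $G$ is the total gain of its jumps. The number of jumps is not restricted. The link between stability and the normal form is the following condition.

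\medskip
\noindent(C) \emph{For every $\kappa\ge2$ and $\delta\in(0,1]$ there is $r>0$ such that every chain in $Z(\kappa,r)$ with $\ell\le1$ has $G\le\delta$.}
\medskip

\begin{lema}\label{lem:periodic}
If (C) fails, then there exist $a,K_0,\lambda_0>0$ with the following property. For every $r>0$ there are a measurable $1$-periodic $A(\cdot)$ bounded by $a$, and a $1$-periodic $\sigma\in\Gamma$ containing no integer, such that (\ref{eq:weak}) holds with constants $K_0,\lambda_0$, while (\ref{eq:sys}) with $f=A(t)\xi$ and zero input has a $1$-periodic solution with $0<|x(0)|<r$.
\end{lema}

\begin{lema}\label{lem:potential}
Let (C) hold, $\kappa\ge2$ and $\eps\in(0,1]$. Then there exist $r>0$ and a Borel function $\psi:\R^n\times S\to\R$, $\eps$-Lipschitz in $\xi$ and with $\psi(0,p)=0$, such that $V(\xi,p):=p^T\xi+\psi(\xi,p)$ satisfies
\begin{align}\label{eq:V}
V(g(\xi),Rp)\le V(\xi,p)\qquad\forall\,(\xi,p)\in Z(\kappa,r).
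\end{align}
\end{lema}

\begin{lema}\label{lem:coords}
If the conclusion of Lemma~\ref{lem:potential} holds for all $\kappa\ge2$ and $\eps\in(0,1]$, then $g$ admits a radial normal form.
\end{lema}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\ref{it:a}) Let $f$ be admissible and let (\ref{eq:weak}) hold. Suppose first that the powers of $R$ are unbounded, and fix $k$ with $\|R^k\|>K+1$. Over a time $\Delta$, the transition matrix of $\dot z=A(t)z$ differs from $I$ by at most $e^{a\Delta}-1$. Therefore, whenever $\tau_{j+k}$ exists,
\[
1<\|\Phi(\tau_{j+k},\tau_j)-R^k\|\le\|R\|^k\big(e^{a(\tau_{j+k}-\tau_j)}-1\big).
\]
Thus $\tau_{j+k}-\tau_j$ has a positive lower bound, and $\sigma$ has an average dwell time.

Suppose next that the spectral radius of $R$ is less than one. In suitable coordinates $\|R\|\le q$ with $q\in(0,1)$, so that $\|\Phi(t,t_0)\|\le e^{a(t-t_0)}q^{n_{(t_0,t]}}$. Raise this inequality to a power $\mu\in(0,1)$ with $\mu a<(1-\mu)\lambda$, raise (\ref{eq:weak}) to the power $1-\mu$, and multiply. It follows that (\ref{eq:lin}) is S-0-GUES. In both cases \cite[Corollary~3.6]{MH} applies.

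\ref{it:c}) Choose a positive integer $T$ with $2Ke^{-\lambda T}\le e^{-\bar\lambda T}$. Take $C$ and $r$ from Lemma~\ref{lem:window} with $\delta=e^{-\lambda T}/2$. Decrease $r$ so that $f$ is bounded and $|g(\xi)|\le2|\xi|$ for $|\xi|\le r$. Let $\bar U:=T\|(v,w)\|_\sigma$ and suppose that $2K|x(t_0)|+2C\bar U\le r/4$. As long as $t\le t_0+T$ and $\bar x\le r$, applying (\ref{eq:window}) at every time in $[t_0,t]$ gives $\bar x\le K|x(t_0)|+\bar x/2+C\bar U$. Hence
\begin{align}\label{eq:sup}
\bar x\le2K|x(t_0)|+2C\bar U\le r/4.
\end{align}
A jump from a point of norm at most $r/4$ ends at a point of norm at most $r/2+\bar U<r$. The solution can thus leave the ball of radius $r$ neither by flowing nor by jumping. It therefore exists and satisfies (\ref{eq:sup}) on $[t_0,t_0+T]$. Using (\ref{eq:window}) once more,
\[
|x(t_0+T)|\le Ke^{-\lambda T}|x(t_0)|+\delta\bar x+C\bar U\le e^{-\bar\lambda T}|x(t_0)|+2C\bar U.
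\]
If $\bar r$ is small enough, this argument applies inductively on all subsequent intervals of length $T$ and gives
\[
|x(t_0+kT)|\le e^{-\bar\lambda kT}|x(t_0)|+\frac{2C\bar U}{1-e^{-\bar\lambda T}}.
\]
Together with (\ref{eq:sup}), this proves (\ref{eq:iss}). None of the constants depends on $\sigma$.

\ref{it:b}) Item \ref{it:c}) shows that (iii) implies (i), and (i) clearly implies (ii). By Lemmas~\ref{lem:potential} and~\ref{lem:coords}, (C) implies (iii). It remains to show that (ii) fails if (C) fails.

Let $(A_j,\sigma_j,x_j)$ be given by Lemma~\ref{lem:periodic} with $r=1/j$. Let $j_1,j_2,\ldots$ be a sequence in which every positive integer occurs infinitely often, and let $N$ be a positive integer with $K_0e^{-\lambda_0N/2}\le1$. Divide $\R_{\ge0}$ into consecutive intervals of lengths $N+1,N+2,\ldots$ On the $i$-th interval, let $A$ and $\sigma$ coincide with $A_{j_i}$ and $\sigma_{j_i}$. Then $A$ is bounded and $\sigma\in\Gamma$.

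The transition matrix across the whole $i$-th interval has norm at most $e^{-\lambda_0(N+i)/2}$. Any $[t_0,t]$ consists of whole intervals and at most two partial ones, so $\|\Phi(t,t_0)\|\le K_0^2e^{-\lambda_0(t-t_0)/2}$. On the other hand, $x_{j_i}$ is a zero-input solution on the $i$-th interval and equals $x_{j_i}(0)$ at both ends. If the system were W-0-UAS, then for a fixed large $j$ we would have $0<|x_j(0)|\le\beta(|x_j(0)|,N+i)$ for infinitely many $i$. This is impossible.
\end{IEEEproof}

Several devices in this argument have earlier sources. Concatenating ever denser bursts of impulses is how the counterexamples of \cite{HM} are built. The flow in Lemma~\ref{lem:periodic} transports a moving projection, as in Kato's adiabatic construction \cite{Kato}. The function in Lemma~\ref{lem:potential} is a potential of Ma\~n\'e type; Fathi and Pageault \cite{FP} use such potentials over chains to obtain Lipschitz Lyapunov functions. The steps specific to the present problem are the realization of chains by uniformly stable linear systems and the assembly of the scalar potentials into a single change of coordinates.

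\subsection{Explicit Tests}\label{sec:tests}

The linearization property can fail for a polynomial jump map that strictly decreases the norm near the origin, even with a time-invariant linear flow.

\begin{example}\label{ex:1}
Let $f(t,\xi)=A\xi$ and $g(\xi)=\xi+|\xi|^2B\xi$, where
\[
A=\begin{bmatrix}1&3\\-1&-2\end{bmatrix},\qquad B=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix}.
\]
Since $A$ is Hurwitz and $R=I$, the linearization is W-0-GUES for every $\sigma$. Also, $|g(\xi)|<|\xi|$ for $0<|\xi|<1$. With impulses $\Delta$ apart, the equation $e^{A\Delta}g(\xi)=\xi$ for a periodic solution becomes, on setting $\xi=\sqrt\Delta\,\zeta$,
\[
A\zeta+|\zeta|^2B\zeta+O(\Delta)=0.
\]
The left-hand side is analytic in $(\zeta,\Delta)$. At $\Delta=0$ it vanishes at $\zeta=(1,0)^T$, where its Jacobian in $\zeta$ has determinant $2$. By the implicit function theorem, there is a nonzero periodic solution of size $O(\sqrt\Delta)$ for every small $\Delta>0$. If $\sigma$ contains, for each $j$, arbitrarily long stretches with spacing $1/j$, then the system is not W-0-UAS.\mer
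\end{example}

A radial normal form constrains all the iterates $g^k$ at once:
\begin{align}\label{eq:orbit}
\sup_{k\ge0}\ \min_{\theta\in[0,1]}|g^k(\xi)-\theta R^k\xi|=o(|\xi|).
\end{align}
To see this, apply Lemma~\ref{lem:window} with $f=0$, zero input, $T=1$, $\delta\le1/4$ and $k$ impulses in $(0,1]$. If $\xi$ is small and $|g^i(\xi)|\le2|\xi|$ for all $i<k$, then $\bar x\le4|\xi|\le r$. Hence $|g^k(\xi)-\theta R^k\xi|\le4\delta|\xi|$ and $|g^k(\xi)|\le2|\xi|$. Induction on $k$ gives (\ref{eq:orbit}).

Call a map $\tilde g$ \emph{radially inward} if $\tilde g(\xi)=(1-s(\xi))\xi+o(s(\xi)|\xi|)$ as $\xi\to0$, for some $s\ge0$.

\begin{cor}\label{cor:tests}
Let $R$ be critical.
\begin{enumerate}[a)]
\item\label{it:fin} If $g$ is $C^1$ and $R^N=I$ for some $N\ge1$, then $g$ has the linearization property if and only if $g^N$ is radially inward. For $n=1$, this means that $|g^N(\xi)|\le|\xi|$ near $0$.
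\item\label{it:vol} If $g$ is $C^1$ and $|\det Dg|\equiv1$, then $g$ has the linearization property if and only if $h\circ g=Rh$ near $0$ for some $h$ strictly tangent to $I$.
\item\label{it:hol} If $g$ is holomorphic near $0\in\mathbb C^{n/2}$ and $d=n$, then $g$ has the linearization property if and only if it is holomorphically conjugate to $R$ near $0$.
\item\label{it:ns} If $g(z)=e^{i\alpha}z(1+c|z|^2)+o(|z|^3)$ on $\mathbb C=\R^2$, with $\alpha\in\R$ and $c\in\mathbb C\setminus\{0\}$, then $g$ has the linearization property if and only if $c$ is real and negative.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
In all four cases $d=n$. By Theorem~\ref{thm:main}, the linearization property is equivalent to (\ref{eq:nf}).

\ref{it:fin}) Apply (\ref{eq:nf}) $N$ times and let $\bar s(\xi):=1-\prod_{k<N}(1-s(g^k(\xi)))$. Since $\bar s(\xi)\ge s(g^k(\xi))$ for each $k<N$, we obtain $h(g^N(\xi))-h(\xi)=-\bar s\xi+o(\bar s|\xi|)$. By strict tangency, the left-hand side equals $g^N(\xi)-\xi+o(|g^N(\xi)-\xi|)$. Thus $g^N$ is radially inward. For the converse, the $C^1$ map
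\begin{align}\label{eq:avg}
h_N:=\frac1N\sum_{k=0}^{N-1}R^{-k}g^k\qquad\text{satisfies}\qquad h_N\circ g-Rh_N=\frac1NR\,(R^{-N}g^N-I).
\end{align}
If $g^N$ is radially inward with function $s$, this gives (\ref{eq:nf}) with $h_N$ and $s/N$.

\ref{it:vol}) A conjugacy gives (\ref{eq:nf}) with $s=0$. Conversely, (\ref{eq:nf}) implies that $|h(g(\xi))|\le(1-s(\xi)/2)|h(\xi)|$ near $0$. Suppose that $s(\xi_0)>0$ for some small $\xi_0\ne0$, and choose $\rho$ with $|h(g(\xi_0))|<\rho<|h(\xi_0)|$. Then $g$ maps the disjoint union of $\{|h|<\rho\}$ and a neighborhood of $\xi_0$ injectively into $\{|h|<\rho\}$. This contradicts preservation of volume, so $s=0$ near $0$.

\ref{it:hol}) A holomorphic conjugacy can be normalized to have derivative $I$, and then gives (\ref{eq:nf}) with $s=0$. The converse uses the classical averaging argument of H.~Cartan. By (\ref{eq:orbit}), the maps $R^{-k}g^k$ are uniformly bounded on a ball. By Montel's theorem, a subsequence of the maps $h_N$ in (\ref{eq:avg}) converges to a holomorphic $h$. This limit satisfies $Dh(0)=I$ and $h\circ g=Rh$.

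\ref{it:ns}) If $c<0$, take $h=I$ and $s=-c|z|^2$. Conversely, for small real $z>0$ the numbers $\zeta_k:=e^{-ik\alpha}g^k(z)/z$ satisfy
\[
\zeta_{k+1}=\zeta_k+z^2\big(c|\zeta_k|^2\zeta_k+o(1)\big),\qquad\zeta_0=1,
\]
and are bounded by (\ref{eq:orbit}). This is a consistent Euler scheme with step $z^2$ for $\dot\zeta=c|\zeta|^2\zeta$, $\zeta(0)=1$. Letting $z\to0$ in (\ref{eq:orbit}) gives $\zeta(t)\in[0,1]$ for all small $t>0$. Hence $c=\dot\zeta(0)$ is real and nonpositive.
\end{IEEEproof}

\begin{rem}
Let $\alpha$ be irrational and let $b_k$ be the denominators of its continued-fraction convergents. By the theorems of Brjuno and Yoccoz \cite{Yoc}, the map $e^{2\pi i\alpha}z+z^2$ is holomorphically linearizable if and only if $\sum_k(\ln b_{k+1})/b_k<\infty$, that is, if and only if $\alpha$ is a Brjuno number. By item~\ref{it:hol}), the same arithmetic condition decides whether the dwell time can be dropped for this jump map.\mer
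\end{rem}

\begin{rem}
Item~\ref{it:ns}) concerns the standard normal form at a Neimark--Sacker point \cite{Kuz}. The jump map is asymptotically stable whenever $\mathrm{Re}\,c<0$, but any twist $\mathrm{Im}\,c\ne0$ destroys the linearization property. Example~\ref{ex:1} has $c=-1+i$. Condition (\ref{eq:orbit}) is not sufficient either. The scalar map $\xi+\xi^4\sin(1/\xi)$ is increasing near $0$, so its small orbits are trapped between consecutive fixed points and satisfy $g^k(\xi)=\xi+O(\xi^2)$ uniformly in $k$. Nevertheless, it fails the test in item~\ref{it:fin}).\mer
\end{rem}

\section{Application to Switched Impulsive Systems}

\subsection{Mode-dependent normal forms}

Let $\I$ be a finite set of modes and let $\E$ be a set of allowed transitions $(i,j)$, with $i\ne j$. A switching signal is a right-continuous function $\nu:\R_{\ge0}\to\I$ whose discontinuities form a sequence $\sigma_\nu\in\Gamma$ and whose transitions lie in $\E$. Consider
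\begin{align}\label{eq:sw}
\dot x(t)=f_{\nu(t)}(t,x(t)),\ t\notin\sigma_\nu,\qquad x(t)=g_{\nu(t^-)\nu(t)}(x(t^-)),\ t\in\sigma_\nu.
\end{align}
Each $g_{ij}$ fixes $0$ and is differentiable there, with derivative $R_{ij}$. The family $\{g_{ij}\}$ has the linearization property if (\ref{eq:sw}) is W-0-UES for all admissible $f_i$ and all switching signals for which its linearization is W-0-GUES.

\begin{teo}\label{thm:sw}
Suppose that all the $R_{ij}$ have the form (\ref{eq:block}), in the same coordinates and with the same $d$. The family has the linearization property if there exist $E$-valued maps $h_i$, strictly tangent to $P$, and functions $s_{ij}\ge0$ such that, for all $(i,j)\in\E$,
\begin{align}\label{eq:swnf}
h_j(g_{ij}(\xi))=(1-s_{ij}(\xi))R_{ij}h_i(\xi)+o\big(s_{ij}(\xi)|\xi|\big)\qquad\text{as }\xi\to0\text{ in }\Cone.
\end{align}
If the graph $(\I,\E)$ is strongly connected, then this condition is also necessary.
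\end{teo}

\begin{IEEEproof}
The proof of Lemma~\ref{lem:window} uses only (\ref{eq:block}) and (\ref{eq:nf}) at each individual impulse. It applies unchanged with $y=h_{\nu(t)}(x)+Qx$ and with the appropriate $R_{ij},s_{ij}$ at each impulse. The proof of Theorem~\ref{thm:main}\ref{it:c}) then gives sufficiency.

For necessity, consider chains in $\I\times Z(\kappa,r)$. Arcs keep the mode fixed, and jumps go from $(i,\xi,p)$ to $(j,g_{ij}(\xi),R_{ij}p)$ with $(i,j)\in\E$. Define lengths, gains and condition (C) as before.

In the proof of Lemma~\ref{lem:periodic}, only Step~1 needs an addition, because the closed chain must return to its initial mode. Consider the graph whose vertices are the pairs formed by a mode and a connected component of $S$, with the edges induced by $\E$ and the matrices $R_{ij}$. It has at most $2\#\I$ vertices. Every edge lies on a closed walk: complete the underlying transition to a closed walk in $(\I,\E)$ and traverse that walk twice. The initial vertex of a chain can therefore be reached from its final vertex by at most $2\#\I$ transitions. In the notation of Step~1, perform these jumps starting from $(\rho p_1,p_1)$. For small $r$ they stay in $Z(\kappa,r)$ and have total gain at least $-\delta/2$. They end at a point $(\rho p_2+o(\rho),p_2)$ with $p_2$ in the component of $p_0$. The chain is then closed by arcs of bounded length, as in Step~1.

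Steps~2 and~3 are unchanged, with the same $A(t)$ assigned to every mode. Infinitely many of the resulting periodic systems start in a common mode, and these can be concatenated as in the proof of Theorem~\ref{thm:main}\ref{it:b}). Thus the linearization property implies (C).

The proof of Lemma~\ref{lem:potential} now yields one function $V^i$ per mode, with $V^j(g_{ij}(\xi),R_{ij}p)\le V^i(\xi,p)$ on $Z(\kappa,r)$. Apply Steps~1 and~2 of the proof of Lemma~\ref{lem:coords} to each mode, with the same kernels and the same partition of unity, to obtain maps $F^i$ and $h_i$. The kernels are equivariant under every orthogonal map of $E$. Step~3, applied to $y=h_i(\xi)$ and $F^j(g_{ij}(\xi),R_{ij}y)$, therefore gives (\ref{eq:swnf}).
\end{IEEEproof}

\subsection{Resets tangent to the identity}

When the resets do not appear in the linearization, the unknown maps $h_i$ can be eliminated.

\begin{cor}
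Let $(\I,\E)$ be strongly connected and let every $g_{ij}$ be $C^1$ with $R_{ij}=I$. The family has the linearization property if and only if the composition of the resets along every simple cycle is radially inward. If, in addition, the resets preserve volume, this holds if and only if every such composition is the identity near $0$.
\end{cor}

\begin{IEEEproof}
Necessity follows by composing (\ref{eq:swnf}) along the cycle, as in the proof of Corollary~\ref{cor:tests}\ref{it:fin}). The strict-tangency argument used there also shows that being radially inward is preserved under conjugation by $C^1$ maps tangent to the identity.

For sufficiency, take as new modes the finitely many simple paths $\gamma$ of the graph, including those with one vertex. Let $g_\gamma$ be the composition of the resets along $\gamma$, and let $h_\gamma$ be its local inverse. Lift a switching signal to the new modes by erasing cycles as they form. Specifically, suppose that the current path $\gamma$ ends at $i$ and that the transition $(i,j)$ occurs.

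If $j\notin\gamma$, the new path $\gamma'$ is $\gamma$ followed by $j$, and $h_{\gamma'}\circ g_{ij}=h_\gamma$. If $j\in\gamma$, then $\gamma'$ is the part of $\gamma$ up to $j$. In this case $g_{ij}\circ g_\gamma=g_c\circ g_{\gamma'}$ for a simple cycle $c$, so that
\[
h_{\gamma'}\circ g_{ij}=(g_{\gamma'}^{-1}\circ g_c\circ g_{\gamma'})\circ h_\gamma .
\]
The map in parentheses is radially inward. The lifted system thus satisfies (\ref{eq:swnf}), and it has the same solutions and linearization as (\ref{eq:sw}). The first part of Theorem~\ref{thm:sw} applies. The last assertion follows from the proof of Corollary~\ref{cor:tests}\ref{it:vol}) with $h=I$.
\end{IEEEproof}

\section{Proof of auxiliary lemmas}\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:window}:}

Let $0<\eps\le(1-q)/6$. Using Remark~\ref{rem:s}, choose $r$ so that the following hold on the ball of radius $2r$. The map $h-P$ is $\eps$-Lipschitz. Both $|f(t,\xi)-A(t)\xi|$ and $|g(\xi)-R\xi|$ are at most $\eps|\xi|$. For $\xi\in\Cone$, we have $s(\xi)\le\eps$ and the remainder in (\ref{eq:nf}) is at most $\eps s(\xi)|\xi|$. The constants implied by $O(\cdot)$ below depend only on $a$, $q$ and $T$. Let $t_1<\dots<t_N$ be the impulse times in $(t_0,t]$ and let $\xi_k:=x(t_k^-)$.

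\emph{Step 1: impulses outside $\Cone$.} Define $W(\xi):=\max\{|Q\xi|-|P\xi|/2,\,0\}$ and $q':=(1+q)/2$. The function $W$ is $2$-Lipschitz, and $W(\xi)\ge|\xi|/3$ for $\xi\notin\Cone$. For $|\xi|\le r$,
\[
|Qg(\xi)|-\tfrac12|Pg(\xi)|\le q|Q\xi|-\tfrac12|P\xi|+\tfrac32\eps(|P\xi|+|Q\xi|)\le q'\big(|Q\xi|-\tfrac12|P\xi|\big).
\]
Hence $W(x(t_k))\le q'W(\xi_k)+2|w(t_k)|$. Between impulses, $|\dot x|\le(a+1)\bar x+|v|$. Adding the increments of $W\ge0$ along the solution gives
\[
(1-q')\sum_kW(\xi_k)\le\bar x+2(a+1)T\bar x+2U.
\]
Consequently,
\begin{align}\label{eq:out}
\sum_{k:\,\xi_k\notin\Cone}|\xi_k|=O(\bar x+U).
\end{align}

\emph{Step 2: change of coordinates.} Let $H:=h+Q$ and $y:=H(x)$. Since $H-I$ is $\eps$-Lipschitz, $|y-x|\le\eps\bar x$. Moreover, $y$ is absolutely continuous between impulses, with $|\dot y-\dot x|\le\eps|\dot x|$ almost everywhere. Thus
\[
\dot y=Ay+O(\eps\bar x+|v|).
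\]
Set $s_k:=s(\xi_k)$ if $\xi_k\in\Cone$ and $s_k:=0$ otherwise. Then
\[
y(t_k)=(1-s_k)Ry(t_k^-)+e_k+O(|w(t_k)|),\qquad e_k:=H(g(\xi_k))-(1-s_k)RH(\xi_k).
\]
We always have $|e_k|\le6\eps|\xi_k|$. If $\xi_k\in\Cone$, then $Pe_k$ is the remainder in (\ref{eq:nf}), so that $|Pe_k|\le\eps s_k\bar x$.

\emph{Step 3: accumulation of errors.} Let $\Psi(\tau,\tau')$ be the ordered product of the matrices $(1-s_k)R$ over $\tau'<t_k\le\tau$. It commutes with $P$ and has norm at most one. For $\tau\in[t_0,t]$, split $\sum_{t_k\le\tau}\Psi(\tau,t_k)e_k$ into three parts. The terms $Qe_k$ contribute at most $6\eps\bar x/(1-q)$. The terms $Pe_k$ with $\xi_k\notin\Cone$ contribute $O(\eps\bar x+U)$, by (\ref{eq:out}). The terms $Pe_k$ with $\xi_k\in\Cone$ contribute at most
\[
\eps\bar x\sum_{t_k\le\tau}s_k\prod_{t_k<t_j\le\tau}(1-s_j)\le\eps\bar x,
\]
because the sum telescopes. Variation of constants therefore gives
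\[
y(\tau)=\Psi(\tau,t_0)x(t_0)+\int_{t_0}^\tau\Psi(\tau,\tau')A(\tau')y(\tau')\,d\tau'+O(\eps\bar x+U).
\]
Let $\theta(\tau):=\prod_{t_0<t_k\le\tau}(1-s_k)$. The function $\theta(\tau)\Phi(\tau,t_0)x(t_0)$ satisfies the same equation without the last term. By Gronwall's inequality, it differs from $y(\tau)$, and hence from $x(\tau)$, by $O(\eps\bar x+U)$. Taking $\eps$ small enough proves (\ref{eq:window}).

\subsection*{Proof of Lemma~\ref{lem:periodic}:}

Let $\kappa,\delta$ be constants for which (C) fails. It suffices to consider small $r$. We may thus assume that $|J|\le\delta/2$ on $Z:=Z(\kappa,r)$ and that $|g(\xi)-R\xi|\le|\xi|/4$ for $|\xi|<r$.

\emph{Step 1: a closed chain.} Take a chain in $Z$ with $\ell\le1$ and $G>\delta$. Stopping it when its gain first exceeds $\delta$, we may assume that $G\le2\delta$. Let $(\xi_0,p_0)$ and $(\xi_1,p_1)$ be its initial and final points, and let $\rho_i:=p_i^T\xi_i$. Along an arc, $\ln(p^T\xi)$ varies by at most $\kappa$ times the length. Hence $|\ln(\rho_1/\rho_0)|\le\kappa+2$.

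Let $\rho:=\min\{\rho_0,\rho_1\}/2$. For fixed $p$, the section of $Z$ is convex. The segment from $(\xi_i,p_i)$ to $(\rho_ip_i,p_i)$ is therefore an arc, and its length is at most $\kappa$. The segment from there to $(\rho p_i,p_i)$ has length at most $\kappa+3$.

It remains to go from $(\rho p_1,p_1)$ to $(\rho p_0,p_0)$. If $d\ge2$, a great circle of $S$ gives an arc of length at most $2\pi$. If $d=1$ and $p_1\ne p_0$, then $R^c=-1$. In that case jump to $(g(\rho p_1),p_0)$, which lies in $Z$ because $|g(\rho p_1)-\rho p_0|\le\rho/4$, and then follow a segment of length at most one. In all cases we obtain a closed chain in $Z$ with gain $G\ge\delta/2$ and length at most $4\kappa+14$.

\emph{Step 2: a linear flow that follows the chain.} Let $L:=2(4\kappa+14)$. Traverse the arcs at speed $L$, which takes a time of at most $1/2$. Fill the rest of $[0,1]$ with pauses of positive duration before and after each jump. Periodic extension gives a curve $(x(t),p(t))$ with $|\dot x|/|x|+|\dot p|\le L$ almost everywhere. Its jump times form a $1$-periodic $\sigma\in\Gamma$ containing no integer. Define, almost everywhere,
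\[
\Pi:=\frac{xp^T}{p^Tx},\qquad
A:=\frac{\dot xp^T}{p^Tx}-\Big(\frac{x\dot p^T}{p^Tx}+(\kappa L+1)I\Big)(I-\Pi).
\]
Since $|x|<\kappa\,p^Tx$, we have $\|A\|\le a:=\kappa L+(2\kappa L+1)(1+\kappa)$. Since $\Pi x=x$, we have $Ax=\dot x$. Thus $x$ is a $1$-periodic zero-input solution of (\ref{eq:sys}), with $0<|x(0)|<r$.

\emph{Step 3: stability of the linearization.} Let $z$ solve (\ref{eq:lin}) and define $\alpha:=p^Tz/p^Tx$. Using $(I-\Pi)z=z-\alpha x$ and $p^T(I-\Pi)=0$, we obtain
\[
\frac d{dt}(p^Tz)=\dot p^Tz+\alpha p^T\dot x-\dot p^T(z-\alpha x)=\alpha\frac d{dt}(p^Tx).
\]
Hence $\alpha$ is constant between impulses. At an impulse, $p^Tz$ is unchanged and $p^Tx$ is multiplied by $e^J$. The matrix $M:=\Phi(1,0)$ therefore satisfies $p(0)^TM=e^{-G}p(0)^T$.

If $p(0)^Tz(0)=0$, then $\Pi z\equiv0$. In that case $\frac d{dt}|z|\le\kappa L|z|-(\kappa L+1)|z|=-|z|$ between impulses, and impulses do not increase $|z|$. Thus $M$ is block triangular with respect to $p(0)^\perp\oplus\R p(0)$, and both diagonal blocks have norm at most $\vartheta:=e^{-\delta/2}$. Also, $\|\Phi(t,t_0)\|\le e^a$ whenever $t-t_0\le1$. It follows that $\|M^k\|\le\vartheta^k+k\vartheta^{k-1}e^a$. This gives (\ref{eq:weak}) with $\lambda_0=\delta/4$ and with $K_0$ depending only on $\kappa$ and $\delta$.

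\subsection*{Proof of Lemma~\ref{lem:potential}:}

Let $\delta:=\eps/6$, let $r'$ be given by (C) for $2\kappa$ and $\delta$, and let $Z:=Z(2\kappa,r')$. A chain in $Z$ of length $\ell$ can be cut into at most $\ell+1$ chains of length at most one. Hence $G\le\delta(\ell+1)$, and
\[
\phi(\xi,p):=\sup\{G-\delta\ell:\ \text{chains in $Z$ starting at }(\xi,p)\}
\]
takes values in $[0,\delta]$. An arc, traversed in either direction, can be placed in front of a chain. The values of $\phi$ at the ends of an arc thus differ by at most $\delta$ times its length, and in particular $\phi$ is continuous. Placing a jump in front of a chain gives
\[
\phi(\xi,p)\ge J(\xi,p)+\phi(g(\xi),Rp)
\]
whenever both points lie in $Z$. This says that $V:=e^\phi\,p^T\xi$ does not increase at such a jump.

On $Z$, let $\psi:=(e^\phi-1)p^T\xi$. For fixed $p$, the section of $Z$ is open and convex. Along any segment in it, the slope of $\psi$ is at most $(e^\delta-1)+\delta e^\delta\le6\delta=\eps$. Extend $\psi$ to $\R^n\times S$ by McShane's formula
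\[
\psi(\xi,p):=\inf\{\psi(\xi',p)+\eps|\xi-\xi'|:\ \xi'\in\mathbb Q^n,\ (\xi',p)\in Z\}.
\]
The extension is Borel and $\eps$-Lipschitz in $\xi$. It vanishes at $\xi=0$, because $\psi(\rho p,p)\to0$ as $\rho\to0^+$. Finally, since $g(\xi)=R\xi+o(|\xi|)$, there is $r\le r'$ such that $(g(\xi),Rp)\in Z$ for all $(\xi,p)\in Z(\kappa,r)$. This proves (\ref{eq:V}).

\subsection*{Proof of Lemma~\ref{lem:coords}:}

The idea is to recover $P\xi$ from the numbers $p^T\xi$ by an integral whose weights point almost radially, and then to replace $p^T\xi$ by $V(\xi,p)$. Let $dp$ be the probability measure on $S$ that is invariant under orthogonal maps, and write $\hat y:=y/|y|$.

\emph{Step 1: kernels.} For $u\in S$ and $\eps>0$, define the closed convex cone
\[
\mathcal N(u,\eps):=\{z\in E:\ |z-(u^Tz)u|\le\eps\,u^Tz\}.
\]
For every $j\ge1$ there is a Lipschitz map $m_j:S\times S\to E$ such that
\begin{enumerate}[({K}1)]
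\item $\int m_j(u,p)\,p^T\,dp=P$;
\item $m_j(Ou,Op)=Om_j(u,p)$ for every orthogonal map $O$ of $E$;
\item $m_j(u,p)=0$ unless $p^Tu\ge1/(4j)$;
\item $m_j(u,p)\in\mathcal N(u,d/j)$.
\end{enumerate}
If $d=1$, take $m_j(u,p):=u+p$. If $d\ge2$, let $\chi\ge0$ be smooth, not identically zero, and supported in $(\frac1{4j},\frac1{2j})$. Write $p_\perp:=p-(p^Tu)u$ and set
\[
m_j(u,p):=\chi(p^Tu)\Big(\frac u{\mu_1}+\frac{(d-1)p_\perp}{\mu_2}\Big),\quad
\mu_1:=\int\chi(p^Tu)\,p^Tu\,dp,\quad \mu_2:=\int\chi(p^Tu)|p_\perp|^2dp.
\]
The positive numbers $\mu_1,\mu_2$ do not depend on $u$, so (K2) and (K3) are clear. By invariance under the orthogonal maps that fix $u$,
\[
\int\chi(p^Tu)\,up^Tdp=\mu_1uu^T,\qquad\int\chi(p^Tu)\,p_\perp p^Tdp=\frac{\mu_2}{d-1}(P-uu^T).
\]
This gives (K1). Property (K4) follows from $\mu_1/\mu_2\le\frac{1/(2j)}{3/4}\le1/j$.

\emph{Step 2: definition of $h$.} Let $M_j\ge1$ bound both $|m_j|$ and its Lipschitz constant. Let $r_j,\psi_j,V_j$ be as in Lemma~\ref{lem:potential} with $\kappa=20j$ and $\eps=2^{-j}/M_j$. Choose $0<\rho_j\le r_j/2$ with $\rho_{j+1}\le\rho_j/e$. Let $\eta_j(\rho)$ equal $1$ at $\rho_{j+1}$, vanish outside $(\rho_{j+2},\rho_j)$, and be affine in $\ln\rho$ on $[\rho_{j+2},\rho_{j+1}]$ and on $[\rho_{j+1},\rho_j]$. Each $\eta_j$ is $1$-Lipschitz in $\ln\rho$, and $\sum_j\eta_j=1$ on $(0,\rho_2]$. For $y\in E$ with $0<|y|\le\rho_2$, define
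\[
F(\xi,y):=\sum_j\eta_j(|y|)\int m_j(\hat y,p)V_j(\xi,p)\,dp.
\]
By (K1), $F(\xi,y)=P\xi+\tilde F(\xi,y)$, where $\tilde F$ is given by the same formula with $\psi_j$ in place of $V_j$. In particular, $\tilde F(0,y)=0$.

Let $\omega(\rho):=\sum_{j:\,\rho_{j+2}<\rho}2^{-j}$, which tends to zero with $\rho$. Since $\big|\ln|y|-\ln|y'|\big|+|\hat y-\hat y'|\le3|y-y'|/\min\{|y|,|y'|\}$, we have, for $0<|y|,|y'|\le\rho\le\rho_2$,
\begin{align}\label{eq:Flip}
|\tilde F(\xi,y)-\tilde F(\xi',y')|\le\omega(\rho)\Big(|\xi-\xi'|+\frac{3|\xi'|\,|y-y'|}{\min\{|y|,|y'|\}}\Big).
\end{align}

Let $\xi\in\Cone\setminus\{0\}$ be small. On the ball $\{y\in E:|y-P\xi|\le|\xi|/5\}$ we have $|\xi|/2\le|y|\le2|\xi|$. If $\omega(2|\xi|)\le1/12$, then (\ref{eq:Flip}) shows that $F(\xi,\cdot)$ maps this ball into itself and is a contraction there. Let $h(\xi)$ be its fixed point, and let $h(0):=0$. Then
\begin{align}\label{eq:fix}
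h(\xi)=F(\xi,h(\xi)),\qquad|h(\xi)-P\xi|\le\omega(|h(\xi)|)\,|\xi|.
\end{align}

For small $\xi,\xi'\in\Cone$ with $0<|\xi'|\le|\xi|$, let $X:=|(h-P)(\xi)-(h-P)(\xi')|$. By (\ref{eq:Flip}),
\[
X\le\omega(2|\xi|)\big(|\xi-\xi'|+6|h(\xi)-h(\xi')|\big)\le7\omega(2|\xi|)|\xi-\xi'|+X/2.
\]
Thus $X\le14\omega(2|\xi|)|\xi-\xi'|$, and by (\ref{eq:fix}) this also holds for $\xi'=0$. Extend $h$ to a neighborhood of $0$ by composing it with the retraction that sends $\xi\notin\Cone$ to $P\xi+|P\xi|\,Q\xi/|Q\xi|$. This retraction is Lipschitz, preserves $P\xi$ and does not increase the norm. The extension is therefore strictly tangent to $P$.

\emph{Step 3: the normal form.} Let $\xi\in\Cone\setminus\{0\}$ be small and let $y:=h(\xi)$. Since $q<1$ and $g(\xi)=R\xi+o(|\xi|)$, we have $g(\xi)\in\Cone\setminus\{0\}$ and $|g(\xi)|\le2|\xi|$. By (\ref{eq:fix}), (K2) and the substitution $p\mapsto Rp$,
\begin{align}\label{eq:D}
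F(g(\xi),Ry)=R(y-D),\qquad
D:=\sum_j\eta_j(|y|)\int m_j(\hat y,p)\big[V_j(\xi,p)-V_j(g(\xi),Rp)\big]dp.
\end{align}

Let $j_0$ be the least $j$ with $\eta_j(|y|)\ne0$. Then $j_0\to\infty$ as $\xi\to0$, and we may assume that $j_0\ge10$. Suppose that $\eta_j(|y|)m_j(\hat y,p)\ne0$. Then $|y|<\rho_j$, so that $|\xi|\le2|y|<r_j$ and $\omega(|y|)\le2^{2-j}$. By (K3) and (\ref{eq:fix}),
\[
p^T\xi\ge p^Ty-|y-P\xi|\ge\Big(\frac1{8j}-2^{2-j}\Big)|\xi|>\frac{|\xi|}{20j}.
\]
Hence $(\xi,p)\in Z(20j,r_j)$, and the bracket in (\ref{eq:D}) is nonnegative by (\ref{eq:V}). By (K4) and convexity, $D\in\mathcal N(\hat y,d/j_0)$. With $s(\xi):=\hat y^TD/|y|\ge0$, this gives
\[
D=s(\xi)\,y+o\big(s(\xi)|\xi|\big).
\]

Finally, let $\Delta:=h(g(\xi))-Ry$. By (\ref{eq:fix}), (\ref{eq:D}) and (\ref{eq:Flip}),
\[
|\Delta+RD|=\big|F\big(g(\xi),h(g(\xi))\big)-F\big(g(\xi),Ry\big)\big|\le12\,\omega(4|\xi|)\,|\Delta|.
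\]
Therefore $\Delta=-RD+o(|D|)=-s(\xi)Ry+o(s(\xi)|\xi|)$, which is (\ref{eq:nf}).

\section{Conclusions}

The time-invariant jump maps for which weak exponential stability can be deduced from the linearization, for all admissible flows and all impulse times, were characterized. Only critical jump matrices impose a condition, and for them the condition is the existence of a radial normal form. For critical volume-preserving $C^1$ jump maps, this turns a robustness requirement into exact linearizability. The results are local, and the general necessity proof uses time-varying flows. The corresponding classifications for time-invariant flows alone, and for switched resets without a common splitting, are not addressed here.

\begin{thebibliography}{10}

\bibitem{SP} A.~M. Samoilenko and N.~A. Perestyuk, \emph{Impulsive Differential Equations}. World Scientific, 1995.

\bibitem{HM} H.~Haimovich and J.~L. Mancilla-Aguilar, ``Nonrobustness of asymptotic stability of impulsive systems with inputs,'' \emph{Automatica}, vol.~122, 2020. arXiv:1910.07610.

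\bibitem{BFP} C.~Briat, F.~Ferrante, and C.~Prieur, ``Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: Non-coercive and coercive stability conditions,'' arXiv:2607.17260, 2026.

\bibitem{GT} R.~Goebel and A.~R. Teel, ``Preasymptotic stability and homogeneous approximations of hybrid dynamical systems,'' \emph{SIAM Review}, vol.~52, pp.~87--109, 2010.

\bibitem{DS} A.~I. Dvirny\u{\i} and V.~I. Slyn'ko, ``Stability of solutions to impulsive differential equations in critical cases,'' \emph{Siberian Math. J.}, vol.~52, pp.~54--62, 2011.

\bibitem{MH} J.~L. Mancilla-Aguilar and H.~Haimovich, ``(Integral-)ISS of switched and time-varying impulsive systems based on global state weak linearization,'' arXiv:2104.03772, 2021.

\bibitem{Kato} T.~Kato, ``On the adiabatic theorem of quantum mechanics,'' \emph{J. Phys. Soc. Japan}, vol.~5, pp.~435--439, 1950.

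\bibitem{FP} A.~Fathi and P.~Pageault, ``Aubry--Mather theory for homeomorphisms,'' \emph{Ergodic Theory Dynam. Systems}, vol.~35, pp.~1187--1207, 2015.

\bibitem{Yoc} J.-C. Yoccoz, ``Th\'eor\`eme de Siegel, nombres de Bruno et polyn\^omes quadratiques,'' \emph{Ast\'erisque}, vol.~231, pp.~3--88, 1995.

\bibitem{Kuz} Y.~A. Kuznetsov, \emph{Elements of Applied Bifurcation Theory}, 3rd~ed. Springer, 2004.

\end{thebibliography}

\end{document}
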